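# The Effect of Value Precision on Goal-Directed Exploration in Non-Deterministic State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a reinforcement-learning algorithm must store per state to find a goal when an opponent selects the outcomes of its actions. Q̂-learning needs only polynomially many actions, but it stores numbers as large as the diameter $d$ of the state space. In deterministic state spaces, one bit per state is known to suffice. We prove that in non-deterministic state spaces almost none of this precision can be saved. Suppose that an agent distinguishes states only by what it has stored in them, and that each state has $b$ actions and holds one of $M$ labels. Then the agent can be forced to execute $\Omega(b^{\lfloor d/(M+1)\rfloor})$ actions in a state space of polynomial size. This is true even if it randomizes, has unlimited private memory, and knows the topology. For fixed $b$, the exponent is optimal up to a constant factor: it is attained by a version of Q̂-learning that is penalized only for a small random fraction of its actions. Consequently, tractable exploration of large state spaces takes $\log_2 d-\log_2\log_2 n\pm O(1)$ bits per state, where $n$ is the number of states.

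**Keywords:** action-penalty representation, goal-directed exploration, non-deterministic state spaces, Q-hat-learning, time-space trade-off, value precision

## 1. Introduction

In a **goal-directed exploration problem**, an agent moves through an unknown state space until it first enters a goal state. An agent that learns nothing on the way performs a random walk, which can take exponentially long (Whitehead, 1991). Koenig and Simmons (1996) showed that a penalty for every action removes this difficulty. With such penalties, the Q̂-learning algorithm of Heger (1994) reaches a goal after $O(ed)$ actions, where $e$ is the number of state-action pairs and $d$ is the largest goal distance. The bound holds even if an opponent chooses the outcome of every action.

The two representations also differ in what they store. The intractable one stores nothing, while the tractable one stores numbers with about $\log_2 d$ bits. We ask what lies in between: **how fast can an agent explore if each state can hold only one of $M$ values?**

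Results on deterministic graphs suggest that a very small $M$ should do. Afek and Gafni (1994) traverse directed networks with finite automata. Bender, Fernández, Ron, Sahai, and Vadhan (2002) map a strongly connected directed graph in polynomial time with one pebble, given a bound on its size. The lower bounds known to us do not contradict this impression. Those of Fraigniaud and Ilcinkas (2004) and of Disser, Hackfeld, and Klimm (2019) restrict the memory that the agent carries. Menc, Pająk, and Uznański (2015) bound the storage per node from below, but only by the logarithm of its degree and only for memoryless agents. Later analyses of Q-learning, such as that of Jin, Allen-Zhu, Bubeck, and Jordan (2018), measure space in table entries rather than bits.

We show that non-determinism changes the answer. For a fixed number of actions per state, the best possible complexity is $2^{\Theta(d/M)}$, up to a factor polynomial in the size of the state space. With two actions, for example, the exponent lies between $\lfloor d/(M+1)\rfloor$ and $\lceil 3d/M\rceil$. The lower bound applies to every algorithm that recognizes states only by their stored values, against an opponent that can read those values. The upper bound needs only a new reward structure and a clipped update. To our knowledge, these are the first bounds that determine how exploration time depends on the storage per state when outcomes are adversarial.

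## 2. Notation and Assumptions

We adopt the state spaces of Koenig and Simmons (1996). There is a finite set $S$ of $n$ states, a start state, and a non-empty set $G$ of goal states. State $s$ has a set $A(s)$ of actions, numbered from one. We write $e$ for the number of state-action pairs and $b\ge2$ for an upper bound on $|A(s)|$. When the agent executes $a$ in $s$, **nature** moves it to a state of its choice in the non-empty set $succ(s,a)$.

The **goal distance** is $gd(s)=0$ for $s\in G$ and

$$gd(s)=1+\min_{a\in A(s)}\ \max_{s'\in succ(s,a)}gd(s')$$

otherwise. The **diameter** is $d=\max_s gd(s)$. We consider only **safely explorable** state spaces, those with $d<\infty$.

Nature may randomize. It may also consult the history of the run and the values stored in the states, but it cannot foresee the agent's future coin flips.

## 3. A General Framework for Local Algorithms

A 1-step Q-learning algorithm uses its current state only to retrieve the values stored there. We keep this restriction and drop the others.

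**Definition.** A **local algorithm** with $M$ **labels** and **window** $h\ge1$ is an algorithm of the form shown in Figure 1. Every state carries a label from $\{0,\dots,M-1\}$, initially $0$. The agent has unlimited private memory and computing power, and it may flip coins. It may know the state space in advance, but it makes no observations other than those in Figure 1.

> At time $t=0,1,2,\dots$ the agent is in state $s_t$.
>
> 1. If $s_t\in G$, it stops.
> 2. It observes $|A(s_t)|$, the labels of $s_{t-h},\dots,s_t$, and which of these states coincide. (Negative times are ignored.)
> 3. It may overwrite the labels of these states.
> 4. It executes an action $a_t$, and nature selects $s_{t+1}\in succ(s_t,a_t)$.

*Figure 1.* The framework for local algorithms

Uniformly initialized 1-step Q-learning and Q̂-learning are local algorithms with $h=1$, in which the label of a state is its vector of Q-values. So are their variants with counters, exploration bonuses, or stochastic rounding, provided that the stored quantities have finite range. Larger windows accommodate multi-step backups and replay of the last $h$ transitions (Lin, 1992). A state holds $\log_2M$ bits.

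The **complexity** of an algorithm on a class of state spaces is the least $T$ such that it reaches a goal within $T$ actions with probability at least $1/2$, in every state space of the class and against every strategy of nature.

## 4. Representations

We now describe a representation whose precision can be adjusted. It has two parameters, a probability $\lambda\in(0,1]$ and an integer $m\ge1$. All Q-values are initially zero, and $U(s):=\max_aQ(s,a)$.

### 4.1. Reward Structure

In the **occasional-penalty representation**, the immediate reward $r$ of an action is $-1$ with probability $\lambda$ and $0$ otherwise. The agent draws $r$ itself, independently of the past, after nature has chosen the successor state. For $\lambda=1$ this is the action-penalty representation. At the other extreme, $\lambda=0$, nothing would ever be learned.

Making increments random in order to save bits is the idea behind the approximate counters of Morris (1978). Here the random errors propagate from state to state along paths that an opponent selects, so the saving requires a separate proof.

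### 4.2. Stored Values

**Definition.** **$m$-level Q̂-learning** executes, in state $s$, an action $a$ chosen uniformly at random among those with $Q(s,a)=U(s)$. If the successor state $s'$ is not a goal, it performs the update

$$\text{if } r+U(s')<Q(s,a)\text{ and }Q(s,a)>-(m-1),\text{ then set }Q(s,a):=Q(s,a)-1.$$

Only maximal Q-values are decreased, and only by one. Hence the Q-values of a state differ by at most one, and they are determined by $U(s)$ and the non-empty set of maximizing actions. If $U(s)=-(m-1)$, all actions are maximizing. The algorithm is therefore local, has window one, needs no private memory, and uses at most

$$(m-1)(2^b-1)+1 \tag{1}$$

labels.

## 5. Intractable Representations

In this section, we show that every local algorithm with few labels is intractable. Fix $b$, $M$, $h$, and $d\ge2(M+1)$, and let

$$k:=\lfloor d/(M+1)\rfloor\ge2 .$$

### 5.1. Funnel State Spaces

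A **role** is a pair $(j,c)$ of a **level** $j\in\{1,\dots,d\}$ and a **key** $c\in\{1,\dots,b\}$. The **funnel** of width $w$ has $w$ states of every role and one goal state, of level $0$. Each non-goal state has $b$ actions. The action whose number equals the key can lead to any state of lower level. Every other action can lead to any state. Thus, a move is **legal** iff it decreases the level or the agent did not execute the key.

By induction, the goal distance of a state equals its level, so the diameter is $d$. The start state has level $d$.

Nature's plan is to make the funnel look like a ring of states in which every action leads one step forward. An agent that sees only this ring learns nothing about the keys. With $k$ levels at its disposal, nature is in trouble only when the agent guesses $k$ keys in a row.

There are two obstacles. First, the ring must reproduce the labels that the agent wrote, for exponentially many steps and with only polynomially many states. Nature achieves this by exchanging states that carry equal labels, in a way that keeps their roles in statistical equilibrium. Second, nature cannot write labels. When the agent introduces a new one, nature must first collect states of many roles that carry it. We show that this costs only $k$ levels per label.

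Making one anonymous graph look like another is a classical device (Angluin, 1980). The exchanges are heat-bath updates. Using an invariant distribution to keep imbalances small against a fixed input sequence is an idea from online discrepancy minimization (Liu, Sah, and Sawhney, 2022).

### 5.2. A Strategy for Nature

Let $p$ be the smallest multiple of $k$ that exceeds $h$. It is the length of the ring. Define

$$\mu:=1536\,k^3b,\qquad N:=(b+1)\mu,\qquad R:=48\,kM^2bd,$$

$$X:=RpN,\qquad W:=6kMX,\qquad w:=2RW+1.$$

Let $\varepsilon:=1/(8k)$ and $\kappa:=(1+\varepsilon)/(1-\varepsilon)=1+2/(8k-1)$. Then

$$\kappa^2/b<2/3\qquad\text{and}\qquad\kappa^{2k-1}<\exp(1/2)<2. \tag{2}$$

For $i=1,\dots,k$, let $\rho_i:=(\kappa^2/b)^{i-1}$, and define a probability distribution $\omega_i$ on the **kinds** $0,1,\dots,b$ by

$$\omega_i(0):=1-\rho_i,\qquad \omega_i(c):=\rho_i/b\quad(1\le c\le b).$$

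#### 5.2.1. The Reserve

Nature keeps a **reserve** of states that are not in use. Initially it contains all states except the start and the goal. Nature also keeps a set $\Lambda$ of **stocked** labels, initially $\{0\}$. We write $L:=|\Lambda|$ and call a role **high** if its level exceeds $Lk$. At least $k$ levels are high, because $L\le M$.

A pair of a label and a role is **collected** once nature has added $X$ states with that label and role to the reserve. Nature plays in **rounds**. Between rounds, as long as some label outside $\Lambda$ is collected for all high roles, nature adds one such label to $\Lambda$. At the beginning of each round, therefore:

- every non-zero label in $\Lambda$ has been collected for all roles of level greater than $(L-1)k$;
- every label outside $\Lambda$ has a high role for which it has not been collected.

A round consists of a launch followed by a ring phase.

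#### 5.2.2. The Launch

Nature leads the agent through reserve states with label $0$ and levels $k,k-1,\dots,1$, choosing their keys independently and uniformly. It stops as soon as the agent executes an action other than the key, after which any move is legal. The launch **fails** if the agent executes all $k$ keys.

#### 5.2.3. The Ring Phase

*Setup.* If $L<M$, nature draws a **target label** $\ell^*$ uniformly from the labels outside $\Lambda$. It takes the first high role $(j^*,c^*)$, in some fixed order, that is not collected for $\ell^*$. If $L=M$, it takes any high role. By a fixed rule, it selects levels

$$J_1=J_2>J_3>\dots>J_k>Lk$$

with $J_{i^*}=j^*$ for some $i^*\ge2$. It also draws an independent uniform offset $\theta\in\{0,\dots,k-1\}$.

Number the visits of the ring phase $t=0,1,\dots$, and let $a_t$ be the action executed at visit $t$. Visit $t$ belongs to **column** $t\bmod p$ and has **rank** $1+((t+\theta)\bmod k)$. All visits of a column have the same rank, because $k$ divides $p$. In a column of rank $i$, the kinds stand for the following roles:

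| kind | name | level | key |
|---|---|---|---|
| $c\in\{1,\dots,b\}$ | **genuine** state | $Lk+1-i$ | $c$ |
| $0$ | **decoy** | $J_i$ | $c^*$ |

Each column receives its own states from the reserve. It has one **holder**, with label $0$ and a kind drawn from $\omega_i$. For every $\ell\in\Lambda$, it also has an **urn** of $N$ slots, filled with states that carry label $\ell$ and have uniformly random kinds. All these kinds are independent.

*Visits.* To produce visit $t$, of rank $i$, nature performs two steps in the column of $t$.

1. If the label of the holder is not in $\Lambda$, the holder is **retired**. It is replaced by a reserve state with the same role and label $0$.
2. Let $x_t$ be the label of the holder. The **pool** of visit $t$ consists of the holder and the $N$ states of urn $x_t$. Nature selects a kind as described below, and then a uniformly random pool state of that kind. This state changes places with the holder (unless it is the holder), and the agent is moved to it.

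*Selecting the kind.* Give each pool state of kind $c$ the weight $\omega_i(c)$, and let $\nu_t(c)$ be the share of kind $c$ in the total weight. The total is positive because the holder has positive weight. If $t=0$ or $i=1$, nature draws the kind from $\nu_t$. Otherwise, let

$$\alpha_t:=\nu_{t-1}(a_{t-1}),\qquad\beta_t:=1-\nu_t(0).$$

Call visit $t$ **forced** if the state of visit $t-1$ had kind $a_{t-1}$, which means that it was genuine and the agent executed its key.

- If $\alpha_t>\beta_t$, nature draws the kind from $\nu_t$.
- If $\alpha_t\le\beta_t$, nature selects kind $0$ with probability zero at a forced visit, and with probability $\nu_t(0)/(1-\alpha_t)$ at an unforced one. If it does not select kind $0$, it draws from $\nu_t$ conditioned on the non-zero kinds.

*End of the round.* The round ends with the first visit of rank $k$ at or after its $W$th retirement, if there is one. It is **successful** if at least $X$ of the first $W$ retired states have label $\ell^*$ and role $(j^*,c^*)$. In that case, $X$ of them enter the reserve and the pair is collected. No other state of the round is used again.

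### 5.3. Complexity Analysis

We first analyze an **idealized process**. In it, the reserve never runs out of stocked labels, illegal moves are carried out anyway, and a failed launch is followed by a ring phase as usual. This process never visits the goal. We then show that, with good probability, nature can follow it for a long time.

Fix a round. Let $\mathcal H$ consist of the agent's entire sequence of coin flips, past and future, and everything that happened before the ring phase. Nature's random choices in the ring phase are independent of $\mathcal H$. In Lemmas 1 and 2, we let the ring phase continue forever. The actual phase is an initial segment of this one.

Lemma 1 says that the agent learns nothing from nature's choices.

**LEMMA 1** *The labels $x_t$, the actions $a_t$, the times of the retirements, and the labels of the retired states are determined by $\mathcal H$.*

*Proof.* Different columns contain different states, and $p>h$. Hence the states in the agent's window are always distinct. None is a goal, and all have $b$ actions. The only new observation at visit $t$ is therefore the label $x_t$.

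For $t<p$, we have $x_t=0$. For $t\ge p$, the holder before visit $t$ is the state of visit $t-p$. Let $y$ be the label that the agent left on it. If $y\in\Lambda$, then $x_t=y$. Otherwise the holder is retired with label $y$, and $x_t=0$. Since the agent's writes and actions are functions of its observations and coins, the claim follows by induction on $t$. ∎

Lemma 2 says that each column stays in equilibrium, although different columns are not independent.

**LEMMA 2** *Condition on $\mathcal H$, $\theta$, and $\ell^*$.*

*(a) Given the kinds in the pool of visit $t$, the selected kind has distribution $\nu_t$.*

*(b) Before each visit to a column of rank $i$, the kinds in that column are independent. The kind of the holder has distribution $\omega_i$, and the kinds in the urns are uniform.*

*Proof.* Call a maximal run of visits with increasing ranks a **sweep**. Fix a sweep, and condition in addition on all of nature's choices before it, including the setup. The visits of the sweep belong to different columns, and their labels $x_t$ and actions $a_t$ are fixed by Lemma 1. Thus the kinds in all their pools are fixed, and so are $\nu_t$, $\alpha_t$, and $\beta_t$.

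We show by induction along the sweep that the kind selected at visit $t$ has distribution $\nu_t$. This is immediate for the first visit and whenever $\alpha_t>\beta_t$. In the remaining case, the induction hypothesis shows that visit $t$ is forced with probability $\alpha_t$. Kind $0$ is then selected with probability

$$(1-\alpha_t)\cdot\frac{\nu_t(0)}{1-\alpha_t}=\nu_t(0).$$

(If $\alpha_t=1$, kind $0$ is never selected and $\nu_t(0)=0$.) The other kinds share the remaining probability in proportion to $\nu_t$. This completes the induction and implies (a).

It also shows that, given the current kinds in the column, each pool state becomes the holder with probability proportional to its weight. Under the distribution in (b), the probability of an assignment of kinds to the column is proportional to the weight of its holder. An exchange of a holder of kind $c$ with a given slot of kind $c'$ has probability $\omega_i(c')/Z$, where the total weight $Z$ of the pool is the same before and after. The product $\omega_i(c)\omega_i(c')/Z$ is symmetric in $c$ and $c'$. Hence the update satisfies detailed balance and preserves the distribution in (b). Here we use that the index $x_t$ of the urn is fixed by $\mathcal H$.

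Retirements do not change kinds, and (b) holds after the setup. It therefore holds throughout. ∎

Lemma 3 shows that the agent cannot go on writing unstocked labels without helping nature to stock them.

**LEMMA 3** *With probability at least $7/8$, the idealized process begins at most $R$ rounds. In that case, the reserve of a funnel of width $w$ suffices.*

*Proof.* By Lemma 1, $\mathcal H$ determines whether a round ends. Suppose that it does, so that $L<M$. By the pigeonhole principle, at least $W/(kM)=6X$ of its first $W$ retirements share both a label $\ell$ and a residue of $t$ modulo $k$. Fix such a group of retirements as a function of $\mathcal H$.

With probability at least $1/(kM)$, we have $\ell^*=\ell$ and the offset gives this group rank $i^*$. Condition on such values of $\ell^*$ and $\theta$. By Lemma 2(b) and (2), each retired state in the group is a decoy with probability $1-\rho_{i^*}>1/3$. The fraction of decoys in the group lies in $[0,1]$ and has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/6$. These decoys have role $(j^*,c^*)$, and the round is then successful.

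Thus the probability that a given round is successful is at least $1/(6kM)$ times the probability that it ends. Each success collects a new pair, and there are at most $Mbd$ pairs. The expected number of rounds that end is therefore at most $6kM^2bd=R/8$. By Markov's inequality, fewer than $R$ rounds end with probability at least $7/8$.

For each role and each non-zero stocked label, a round takes at most $pN$ states from the reserve. It does so only for levels above $(L-1)k$, where $X=RpN$ such states were collected. For each role, it takes at most $1+p+pN+W+k\le2W$ states with label $0$, and $2RW$ of these are available initially. ∎

It remains to check that nature's moves are legal.

**LEMMA 4** *The probability that one of the first $T$ moves of the idealized process is illegal is at most $3Tb^{-k}$.*

*Proof.* Call a pool **balanced** if each kind occurs in it between $(1-\varepsilon)\mu$ and $(1+\varepsilon)\mu$ times. The total weight of a balanced pool of rank $i$ lies between the same two bounds, so

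$$\omega_i(c)/\kappa\le\nu_t(c)\le\kappa\,\omega_i(c)\quad\text{for all kinds }c. \tag{3}$$

We consider three types of **mishap**.

1. *A launch fails.* All launch states look alike, and their keys are independent and uniform. Given the past and the agent's coins, the probability of failure is $b^{-k}$.

2. *The pool of a ring visit is not balanced.* Condition on $\mathcal H$, $\theta$, and $\ell^*$. By Lemmas 1 and 2(b), the number of states of a given kind in urn $x_t$ is binomial with mean $\mu$. The holder adds at most $1\le\varepsilon\mu/2$ to it. By the Chernoff bound, the probability of this mishap is at most
$$2(b+1)\exp(-\varepsilon^2\mu/12)=2(b+1)\exp(-2kb)\le b^{-k}.$$

3. *A visit $t$ of rank $k$ has a balanced pool, and the selected kind is $a_t$.* Under the same conditioning, $a_t$ is fixed. By Lemma 2(a), (3), and (2), the probability is at most
$$\kappa\rho_k/b=\kappa^{2k-1}b^{-k}\le2b^{-k}.$$

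The starting time and length of a ring phase are determined by $\mathcal H$ and $\theta$. We may therefore sum these bounds over the visits of each round that occur by time $T$, charging a failed launch to its first visit. The expected number of mishaps up to time $T$ is at most $3Tb^{-k}$.

Suppose that there is no such mishap. We check every move.

- The move from the start state decreases the level, and so do the moves within a launch. The move out of a launch follows an action other than the key.
- A visit of rank one is always genuine, since $\omega_1(0)=0$. Hence a decoy is followed by a lower decoy, a genuine state, or the first state of a launch. Each of these moves decreases the level.
- A move from a genuine state is legal if the agent did not execute the key.
- Suppose that the agent executed the key of a genuine state of rank $i$ at visit $t-1$. Then $i<k$, because there is no mishap of type 2 or 3. Both pools are balanced, and (3) gives
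$$\alpha_t\le\kappa\rho_i/b=\rho_{i+1}/\kappa\le\beta_t.$$
Visit $t$ is forced, so its state is genuine and lies one level lower.

All of the first $T$ moves are therefore legal. ∎

**THEOREM 1** *Let $b\ge2$, $M\ge1$, $h\ge1$, and $d\ge2(M+1)$. There is a state space with $b$ actions per state, diameter $d$, and size $O(b^5d^9(d+h))$, together with a strategy of nature, such that every local algorithm with $M$ labels and window $h$ needs more than*

$$\tfrac1{24}\,b^{\lfloor d/(M+1)\rfloor}$$

*actions to reach the goal with probability at least $3/4$.*

*Proof.* Use the funnel of width $w$. Nature follows the idealized process until that process requires an illegal move or an unavailable state, and it plays arbitrarily afterwards. By Lemmas 3 and 4, with probability at least $3/4$ neither happens during the first $\lfloor b^k/24\rfloor$ moves. The size of the funnel is $bdw+1=O(b^5d^3k^6M^5p)$. The stated bound follows from $kM\le d$ and $p\le d+h$. ∎

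For any constant number of bits per state, the complexity is thus exponential in $d$. With $\frac12\log_2d$ bits per state, it is still $b^{\Omega(\sqrt d)}$.

## 6. Tractable Representations

We now show that occasional penalties match Theorem 1. In the action-penalty representation, one unit of value certifies one unit of goal distance. Suppose instead that penalties are very rare. An agent that is only a few steps from a state of higher value will then reach that state by chance long before it is penalized. One unit of value can therefore certify many units of goal distance.

### 6.1. Complexity Analysis

In this section, $d$ and $e$ may be any upper bounds on the diameter and the number of state-action pairs. Let $q:=\lceil d/m\rceil$. For each non-goal state $s$, define

$$f(s):=\lceil gd(s)/q\rceil-1\in\{0,\dots,m-1\},$$

and fix an action $\pi(s)$ all of whose outcomes have smaller goal distance than $s$.

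**Definition.** The Q-values are **coarsely admissible** iff $Q(s,\pi(s))\ge-f(s)$ for all non-goal states $s$.

The initial Q-values have this property, and it implies $U(s)\ge-f(s)$. Let $\tau$ be the first time at which the agent is in a goal state or the property fails. A superscript $t$ denotes values just before action $a_t$. For $t<\tau$, let $z_t:=-U^t(s_t)$, so that $0\le z_t\le f(s_t)$.

We call step $t<\tau$ **tight** if $z_t=f(s_t)$. We call it **special** if $t+1=\tau$ or $z_{t+1}<z_t$. Lemma 5 bounds the number of special steps, and Lemma 6 uses it to bound the number of tight ones.

**LEMMA 5** *There are at most $em^2$ special steps.*

*Proof.* At most $e(m-1)$ steps decrease a Q-value. We claim that every step with $z_{t+1}>z_t$ is one of them. This is clear if $s_{t+1}=s_t$. Otherwise,

$$-(m-1)\le U^t(s_{t+1})<U^t(s_t)=Q^t(s_t,a_t),$$

and the update applies whatever the reward is.

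Each increase of $z_t$ is at most $m-1$, so the increases total at most $e(m-1)^2$. Since $z_0=0$ and the $z_t$ are non-negative integers, there are at most $e(m-1)^2$ decreases. Finally, $e(m-1)^2+1\le em^2$. ∎

**LEMMA 6** *The expected number of tight steps is at most $Y:=q\,b^q\,em^2$.*

*Proof.* At a tight step, $Q^t(s_t,\pi(s_t))\ge-f(s_t)=U^t(s_t)$. Hence $\pi(s_t)$ is a maximizing action, and it is executed with probability at least $1/b$. Suppose that it is executed and that the step is not special. Then

$$f(s_t)=z_t\le z_{t+1}\le f(s_{t+1})\le f(s_t).$$

The next step is therefore tight as well, with the same value of $f$ and a smaller goal distance. Only $q$ goal distances share a value of $f$, so this cannot happen $q$ times in a row.

Thus, given any history at which step $t$ is tight, one of the steps $t,\dots,t+q-1$ is special with probability at least $b^{-q}$. Each special step serves at most $q$ values of $t$ in this way. Taking expectations and applying Lemma 5 gives the claim. ∎

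**THEOREM 2** *Let $0<\delta<1$ and $\lambda=\delta/(2Y)$. Against every strategy of nature, $m$-level Q̂-learning with the occasional-penalty representation reaches a goal within*

$$8\,\delta^{-2}\,e^2m^3\,q\,b^{q}$$

*actions with probability at least $1-\delta$, where $q=\lceil d/m\rceil$.*

*Proof.* A step that destroys coarse admissibility decreases $Q(s,\pi(s))$ from the value $-f(s)$. The executed action is maximizing, so the step is tight. Its successor state $s'$ is not a goal and satisfies $U(s')\ge-f(s')\ge-f(s)$, so the step must have been penalized. Penalties are independent of the past. By Lemma 6, the probability of such a step is at most $\lambda Y=\delta/2$.

Next, consider a step $t<\tau$ that is neither tight nor special. It satisfies

$$s_{t+1}\notin G,\qquad Q^t(s_t,a_t)>-(m-1),\qquad U^t(s_{t+1})\le Q^t(s_t,a_t).$$

Whether these three conditions hold is settled before the reward is drawn. When they hold, a penalty decreases a Q-value. The expected number of steps that satisfy them is therefore at most $e(m-1)/\lambda$. Together with Lemmas 5 and 6, this gives

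$$\mathbb E[\tau]\le\frac{e(m-1)}\lambda+Y+em^2\le\frac{em}{\lambda}+2Y\le\frac{2em}\lambda .$$

By Markov's inequality, $\tau$ exceeds $4em/(\delta\lambda)=8emY/\delta^2$ with probability at most $\delta/2$. If neither of the two bad events occurs, the agent is in a goal state by that time. ∎

### 6.2. The Trade-Off Between Precision and Complexity

By (1), an algorithm with $M$ labels can afford $m=\lceil M/(2^b-1)\rceil$ levels. If $m\le d$, then $qm\le2d$, and Theorem 2 with $\delta=1/2$ bounds the complexity by

$$64\,e^2d^3\,b^{\lceil d/m\rceil}. \tag{4}$$

Combining (4) with Theorem 1 and $e\le bn$ gives the following result.

**COROLLARY 1** *There is an absolute constant $C$ with the following property. Let $d\ge2(M+1)$ and $n\ge Cb^5d^9(d+h)$. Consider the state spaces with at most $n$ states, diameter at most $d$, and at most $b$ actions per state. The best complexity $T^*$ of a local algorithm with $M$ labels and window $h$ on this class satisfies*

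$$\tfrac1{24}\,b^{\lfloor d/(M+1)\rfloor}\;<\;T^*\;\le\;64\,b^2n^2d^3\;b^{\lceil(2^b-1)d/M\rceil}.$$

In particular, we can determine the precision at which exploration becomes tractable.

**COROLLARY 2** *Fix $b$, $h$, and an exponent $c\ge3$. Let $n$ be sufficiently large, with $n\ge Cb^5d^9(d+h)$ and $d\ge\log_2n$. On the class of Corollary 1, the least number of labels that permits a complexity of at most $n^c$ is $\Theta(d/\log n)$. Equivalently,*

$$\log_2d-\log_2\log_2n\pm O(1)$$

*bits per state are necessary and sufficient.*

*Proof.* Suppose that the complexity is at most $n^c$. By Theorem 1, either $d<2(M+1)$ or $b^{\lfloor d/(M+1)\rfloor}<24n^c$. In both cases, $M=\Omega(d/\log n)$.

Conversely, take $m=\lceil d/\lfloor\frac12\log_bn\rfloor\rceil$. By (1), this uses $O(d/\log n)$ labels. Since $b^{\lceil d/m\rceil}\le\sqrt n$ and $d^3=O(n^{0.3})$, the bound (4) is $O(n^{2.8})$. ∎

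## 7. Extensions

We comment on three directions in which the setting can be varied.

- *Deterministic State Spaces.* Bender et al. (2002) prove that a robot with one pebble and an upper bound $n$ on the number of vertices can map any strongly connected directed graph with numbered outgoing edges, in time polynomial in $n$ and the out-degree. Two labels simulate a pebble. A safely explorable deterministic state space becomes strongly connected if we direct the actions of its goal states to the start state and discard the unreachable states. Duplicating actions makes the out-degree uniform. Hence one bit per state suffices, and the need for precision in Corollary 2 is caused entirely by non-determinism.

- *Nature's Information.* Theorem 2 holds even if nature sees all of the agent's past coin flips. Theorem 1 requires only that nature see the labels and the actions. If the labels are functions of the state-action history, as they are for deterministic updates with randomized action selection, then the history alone is enough. We have not determined whether secretly randomized labels help against a nature that cannot read them.

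- *Other Uses of Memory.* Theorem 1 does not cover algorithms that compute with the names of states, for example to compress the whole table jointly. Such algorithms would have to be charged for their total memory, and their trade-off remains open. For local algorithms, the exponents in Corollary 1 differ by a factor of about $2^b-1$ for large $M$. This corresponds to at most one additional bit per action, and we have not closed this gap.

## 8. Conclusion

We have analyzed how the complexity of goal-directed exploration depends on the amount of information stored per state. For a fixed number of actions, $M$ labels permit a complexity of $2^{\Theta(d/M)}$, up to polynomial factors, and no local algorithm does better. The lower bound holds because nature can imitate a ring for exponentially many steps, giving up only about $d/M$ levels of the state space for each new label. The upper bound holds because a sufficiently rare penalty lets one unit of value stand for many steps of goal distance.

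The distance-sized values of the action-penalty representation are therefore close to unavoidable. Randomization can remove about $\log_2\log_2n$ of their bits while keeping exploration tractable. Private memory, a map of the state space, and replay over a bounded window remove at most a constant number more.
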